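\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\ipm}[1]{d_{\mathcal{B}_{\F_{#1}}}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Trace Proof of the Separation between Fixed-Kernel and Feature-Learning Probability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domingo-Enrich and Mroueh found pairs of distributions on the sphere whose feature-learning ($\F_1$) integral probability metric is exactly $\sqrt{N_{k,d}}$ times their fixed-kernel ($\F_2$) one, where $N_{k,d}$ is the dimension of the space of spherical harmonics of degree $k$. We give a short, self-contained proof of this theorem. The $\F_1$ metric is an equality case of the Cauchy--Schwarz inequality, and the $\F_2$ metric comes from the trace of a scalar operator. The proof uses neither the Funk--Hecke formula nor any property of the Legendre polynomials beyond their definition. The same argument evaluates the $\F_2$ Stein discrepancy in their second construction exactly, which yields a corrected and sharper form of their second separation result.
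\end{abstract}

\section{Introduction}
Many generative models are trained against a discriminator, whose features may be learned or fixed in advance. \citet{dm} quantified the difference between the two options, using the spaces $\F_1$ and $\F_2$ of infinitely wide two-layer networks. Their main result (their Theorem~2) concerns the positive and negative parts of a Legendre harmonic of degree $k$ on $\Sp$. For this pair and any activation function, the $\F_1$ integral probability metric (IPM) is $\sqrt{N_{k,d}}$ times the $\F_2$ IPM. The factor is exponential in $d$ when $k$ is proportional to $d$.

Their proof computes the response of every neuron to the pair, and then two norms of that response. It imports four results: the Funk--Hecke formula, and the orthogonality, the supremum and the $L^2$ norm of the Legendre polynomials. We show that none of these is needed. Our contributions are as follows.
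\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\item We prove the IPM separation in full (Theorem~\ref{thm:ipm}). The four results are replaced by one averaging identity, which follows in a few lines from the definition of the Legendre harmonic.
\item We derive the Stein discrepancy (SD) separation from the same identity (Theorem~\ref{thm:sd}), with a better bound and without Gamma-function evaluations. The original statement needs two corrections, which we also prove.
\end{enumerate}

\section{Related work}
The spaces $\F_1$ and $\F_2$ were studied by \citet{bach}. Both pairs of distributions below, and the dual forms of the metrics, are taken from \citet{dm}, whose proofs are the only earlier ones that we know for these theorems. \citet{de} later separated the two kinds of discriminator on $\R^d$, with different distributions and by Fourier analysis. \citet{wl} use the spectrum of the $\F_2$ kernel to obtain separations for function approximation.

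Our tools are classical. Lemma~\ref{lem:schur} is a Schur orthogonality relation \citep[Cor.~4.10]{knapp}, and its proof contains the usual argument for the irreducibility of spherical harmonics. The closest use of it that we know is by \citet[Sec.~3.1.2]{ab}, who compute the correlation of a function with random rotations of a target in order to prove lower bounds for gradient descent. The recursion in Lemma~\ref{lem:count} is the one in \citet{muller}, the binomial estimate there comes from the method of types \citep{ct}, and the angular derivatives of Appendix~\ref{app:sd} are treated by \citet[Ch.~1]{dx}. What we add is the observation that both separations reduce directly to Schur's relation.

\section{Framework}
\subsection{Notation}
Fix integers $d\ge2$ and $k\ge1$. Let $e=e_d$ be the last coordinate vector of $\R^d$ and $\tau$ the uniform probability measure on $\Sp$. We write $x\cdot y$ and $|x|$ for the Euclidean product and norm, and $\ip{f}{g}$ and $\|f\|$ for those of $L^2(\tau)$. The symbol $\E$ denotes the mean over a Haar-distributed matrix $A\in O(d)$, so that $Ae$ has law $\tau$.

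Let $\Hk\subset L^2(\tau)$ be the space of real harmonic polynomials on $\R^d$ that are homogeneous of degree $k$, and let $N=N_{k,d}$ be its dimension. For $A\in O(d)$, the map $f\mapsto f\circ A$ is an isometry of $L^2(\tau)$ that maps $\Hk$ onto itself. It therefore commutes with the orthogonal projection onto $\Hk$. A function is \emph{zonal} if $f\circ A=f$ whenever $Ae=e$.

\subsection{Two-layer network spaces and their IPMs}
The activation $\sigma:\R\to\R$ is measurable and bounded on $[-1,1]$. Consider functions on $\Sp$ of the form $f(x)=\int\sigma(\theta\cdot x)\,d\rho(\theta)$, with $\rho$ a finite signed measure on $\Sp$. The norm $\|f\|_{\F_1}$ is the infimum of $\|\rho\|_{\rm TV}$ over such representations. The norm $\|f\|_{\F_2}$ is the infimum of $\|q\|$ over those with $\rho=q\tau$. The two IPMs are
\[
\ipm{j}(\mu,\nu)=\sup_{\|f\|_{\F_j}\le1}\int f\,d(\mu-\nu),\qquad j=1,2.
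\]
For $\varphi\in L^2(\tau)$ set $T\varphi(\theta)=\int\sigma(\theta\cdot x)\varphi(x)\,d\tau(x)$. Fubini's theorem gives $\ip{f}{\varphi}=\int T\varphi\,d\rho$. Hence
\begin{equation}\label{eq:dual}
\sup_{\|f\|_{\F_1}\le1}\ip{f}{\varphi}=\sup_{\theta\in\Sp}|T\varphi(\theta)|,
\qquad
\sup_{\|f\|_{\F_2}\le1}\ip{f}{\varphi}=\|T\varphi\|,
\end{equation}
where the lower bounds come from $\rho=\pm\delta_\theta$ and from $q$ proportional to $T\varphi$.

\section{Separation between the $\F_1$ and $\F_2$ IPMs}\label{sec:ipm}
\paragraph{The Legendre harmonic.}
By definition, $L=L_{k,d}$ is the unique zonal element of $\Hk$ with $L(e)=1$. Every zonal element of $\Hk$ is a multiple of it; Lemma~\ref{lem:count} checks these facts for completeness. The Legendre polynomial $P_{k,d}$ is defined by $L(x)=P_{k,d}(x_d)$ on $\Sp$.

\paragraph{The pair $\mu_d$ and $\nu_d$.}
Set
\[
\gamma=2\Big/\!\int|L|\,d\tau,\qquad \mu_d=\gamma\,(L)_+\,\tau,\qquad \nu_d=\gamma\,(-L)_+\,\tau .
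\]
The mean value property gives $\int L\,d\tau=L(0)=0$. So $\mu_d$ and $\nu_d$ are probability measures, and $\mu_d-\nu_d=\gamma L\tau$.

\begin{thm}[\citealp{dm}, Theorem 2]\label{thm:ipm}
For every $d\ge2$, every $k\ge1$ and every activation $\sigma$ bounded on $[-1,1]$,
\begin{equation}\label{eq:value}
\ipm1(\mu_d,\nu_d)=
\frac{2\left|\int_{-1}^1P_{k,d}(t)\sigma(t)(1-t^2)^{\frac{d-3}2}dt\right|}
{\int_{-1}^1|P_{k,d}(t)|(1-t^2)^{\frac{d-3}2}dt}
\end{equation}
and
\begin{equation}\label{eq:ratio}
\ipm1(\mu_d,\nu_d)=\sqrt{N_{k,d}}\;\ipm2(\mu_d,\nu_d).
\end{equation}
The factor satisfies
\begin{gather}
N_{k,d}=\frac{(2k+d-2)(k+d-3)!}{k!\,(d-2)!},\label{eq:dim}\\
\log\sqrt{N_{k,d}}=\frac12\left(k\log\frac{k+d-3}{k}+(d-2)\log\frac{k+d-3}{d-2}\right)+O(\log(k+d)).\label{eq:log}
\end{gather}
\end{thm}

We state \eqref{eq:ratio} as a product so that it also covers the case where both IPMs vanish. In \eqref{eq:log} the second term is read as $0$ when $d=2$, and $(k,d)=(1,2)$ is left out because the expression is undefined there.

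The proof is in Appendix~\ref{app:ipm}. Its idea is to hold one neuron fixed and rotate the distributions. Projected onto $\Hk$, the neuron $\sigma(x_d)$ is parallel to $L$. If one of these two vectors is rotated, their largest inner product gives the $\F_1$ IPM, and it occurs at the identity. Their root mean square inner product gives the $\F_2$ IPM. It is smaller by $\sqrt N$, because a randomly rotated harmonic is spread evenly over the $N$ dimensions of $\Hk$. The lengths of the two vectors cancel, so we never compute them.

\section{Separation between the $\F_1$ and $\F_2$ Stein discrepancies}\label{sec:sd}
\subsection{Stein discrepancy}
Let $\nabla$ be the Riemannian gradient on $\Sp$, with components $\nabla_1,\dots,\nabla_d$ in $\R^d$. For $j=1,2$ define
\[
\SD_j(\mu,\nu)=\sup_{\sum_i\|h_i\|_{\F_j}^2\le1}\ \int\Big[\Big(\nabla\log\frac{d\nu}{d\tau}-(d-1)x\Big)\cdot h+\sum_{i=1}^d\nabla_ih_i\Big]\,d\mu .
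\]
Derivatives of $h$ are taken in the weak sense, so that the Stein identity for $\tau$ holds: $\int\nabla_ih_i\,d\tau=(d-1)\int x_ih_i\,d\tau$.

\subsection{Separation result}
\paragraph{The pair $\mu_d$ and $\nu_d$.}
Now take $\mu_d=\tau$ and $\nu_d\propto\exp(\gamma L)\,\tau$, where $\gamma\in\R$ is a parameter. The activation is $\sigma(t)=a(t)_+^\alpha+b(-t)_+^\alpha$ with $\alpha\ge0$, where $(t)_+^0=\mathbf 1_{t>0}$. Put
\[
\kappa=k(k+d-2),\qquad \psi(t)=\int_0^t\sigma(s)\,ds,\qquad c=\ip{\psi(x_d)}{L}.
\]

\begin{thm}\label{thm:sd}
For every $d\ge2$, $k\ge1$ and $\gamma\in\R$,
\begin{equation}\label{eq:sd}
\SD_1(\mu_d,\nu_d)\ge\kappa|\gamma c|,\qquad
\SD_2(\mu_d,\nu_d)=\frac{\kappa|\gamma c|}{\sqrt{N_{k,d}}}\sqrt{1+\frac{(d+\alpha-1)^2}{\kappa}} .
\end{equation}
We have $c\ne0$ if and only if $a+(-1)^{k+1}b\ne0$ and $k-\alpha\notin\{3,5,7,\dots\}$. In that case some $\gamma>0$ gives $\SD_1=1$. If $c=0$, both discrepancies vanish.
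\end{thm}

The proof is in Appendix~\ref{app:sd}. With $m=d+\alpha-2$, the inequality in Theorem~3 of \citet{dm} reads
\begin{equation}\label{eq:old}
\frac{\SD_1}{\SD_2}\ge\frac{(\kappa-k)\sqrt{N_{k,d}}}{\sqrt{2\left(\kappa m^2+(\kappa-k)^2\right)}} .
\end{equation}
It follows from \eqref{eq:sd} whenever both sides are defined. Indeed, the numerator on the right is zero for $(k,d)=(1,2)$. In all other cases $\kappa\ge2$ and $\kappa>k$, so
\[
1+\frac{(m+1)^2}{\kappa}\le2+\frac{2m^2}{\kappa}\le2+\frac{2\kappa m^2}{(\kappa-k)^2}.
\]
For fixed $\alpha$, \eqref{eq:sd} also gives $\log(\SD_1/\SD_2)\ge\log\sqrt{N_{k,d}}-O(\log(k+d))$. By \eqref{eq:log}, this is the logarithmic form of their bound.

\paragraph{Two corrections.}
The original statement omits the condition on $k-\alpha$. It is needed: for the ReLU and $k=4$, both discrepancies are zero. The original also asserts that $\SD_1=1$ can be reached with $|\gamma|\le1$. We show in Appendix~\ref{app:sd} that $\SD_1\le|\gamma|\sqrt{\kappa/N_{k,d}}$ for the ReLU, so for $k=d$ this normalization requires an exponentially large $\gamma$. The ratio $\SD_1/\SD_2$ does not depend on $\gamma\neq0$.

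\section{Conclusions and discussion}
Both separations come from dividing a trace by the dimension of $\Hk$. This explains why the IPM ratio does not depend on the activation. It also shows that the Legendre pair is optimal within its degree. If $L$ is replaced by any other nonzero element of $\Hk$, the proof of \eqref{eq:ratio} is unchanged except that Cauchy--Schwarz may be strict, so the ratio is at most $\sqrt{N_{k,d}}$. We have not revisited the results of \citet{dm} on when these IPMs are distances or on sliced Wasserstein distances.

\appendix

\section{Proofs of Section~\ref{sec:ipm}}\label{app:ipm}

\begin{lemma}\label{lem:schur}
For all $u,Y\in\Hk$, we have $\E\,\ip{u}{Y\circ A}^2=\|u\|^2\|Y\|^2/N$.
\end{lemma}
\begin{proof}
The left side is $\ip{u}{Mu}$, where $Mv=\E[\ip{v}{Y\circ A}\,Y\circ A]$. The operator $M$ on $\Hk$ is symmetric and has trace $\E\|Y\circ A\|^2=\|Y\|^2$. By the invariance of Haar measure it commutes with $O(d)$, so each of its eigenspaces is stable under $O(d)$.

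Take a nonzero element of any eigenspace. Rotate and rescale it so that it equals $1$ at $e$, and then average it over the orthogonal matrices that fix $e$. The result is zonal and equals $1$ at $e$, so it is $L$. Thus every eigenspace contains $L$. There is therefore only one eigenspace, and $M=(\|Y\|^2/N)\,\mathrm{Id}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ipm}]
Let $u$ be the orthogonal projection of $\sigma(x_d)$ onto $\Hk$. It is zonal, hence a multiple of $L$. The substitution $x\mapsto Ax$ gives
\[
TL(Ae)=\int\sigma(x_d)L(Ax)\,d\tau(x)=\ip{u}{L\circ A}.
\]
By Cauchy--Schwarz this is at most $\|u\|\|L\|$ in absolute value, with equality at $A=\mathrm{Id}$. By Lemma~\ref{lem:schur} its root mean square is $\|u\|\|L\|/\sqrt N$. So \eqref{eq:dual} yields
\[
\ipm1(\mu_d,\nu_d)=\gamma\|u\|\|L\|=\gamma\,|\ip{\sigma(x_d)}{L}|,
\qquad
\ipm2(\mu_d,\nu_d)=\frac{\gamma\|u\|\|L\|}{\sqrt N}.
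\]
This proves \eqref{eq:ratio}. It also proves \eqref{eq:value}, since under $\tau$ the coordinate $x_d$ has density proportional to $(1-t^2)^{(d-3)/2}$. Formulas \eqref{eq:dim} and \eqref{eq:log} are the standard count of $\dim\Hk$, which we recall next.
\end{proof}

\begin{lemma}\label{lem:count}
The zonal elements of $\Hk$ form a line, which contains exactly one element equal to $1$ at $e$. Moreover, \eqref{eq:dim} and \eqref{eq:log} hold.
\end{lemma}
\begin{proof}
Write $Y=\sum_{j=0}^kx_d^j\,p_j(x')$, with $p_j$ homogeneous of degree $k-j$ in $x'=(x_1,\dots,x_{d-1})$. The equation $\Delta Y=0$ says that $(j+1)(j+2)p_{j+2}=-\Delta p_j$. So $p_0$ and $p_1$ can be chosen freely and determine $Y$. With $n=k+d-2$, this gives
\[
N=\binom nk+\binom{n-1}{k-1}=\Big(1+\frac kn\Big)\binom nk,
\]
which is \eqref{eq:dim}.

The harmonic $Y$ is zonal exactly when $p_0$ and $p_1$ are $O(d-1)$-invariant. This means that the one of odd degree vanishes and the one of even degree is a multiple of a power of $|x'|^2$. So the zonal elements form a line. The average of $\operatorname{Re}(x_d+\mathrm{i}x_1)^k$ over the matrices fixing $e$ lies on this line and equals $1$ at $e$.

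Finally, $k$ is a mode of the binomial law with parameters $n$ and $k/n$, so
\[
\frac1{n+1}\le\binom nk\Big(\frac kn\Big)^k\Big(\frac{d-2}n\Big)^{d-2}\le1 .
\]
Hence $\log N=k\log\frac nk+(d-2)\log\frac n{d-2}+O(\log(k+d))$. For $n\ge2$, replacing $n$ by $n-1$ in the two logarithms changes their sum by $n\log\frac n{n-1}\le2$. This gives \eqref{eq:log}.
\end{proof}

\section{Proofs of Section~\ref{sec:sd}}\label{app:sd}
Let $\Delta_S$ be the Laplace--Beltrami operator. If $f$ is $C^2$ and positively homogeneous of degree $\beta$, the Laplacian in polar coordinates gives
\begin{equation}\label{eq:polar}
\Delta_Sf=\Delta f-\beta(\beta+d-2)f\quad\text{on }\Sp .
\end{equation}
In particular $\Delta_SY=-\kappa Y$ for $Y\in\Hk$. Integrating by parts, we get for every Lipschitz $f$
\begin{equation}\label{eq:green}
\int\nabla f\cdot\nabla Y\,d\tau=\kappa\ip{f}{Y}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
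\emph{Reduction to Lemma~\ref{lem:schur}.}
By the Stein identity, the integral in the definition of $\SD_j$ equals $\gamma\sum_i\ip{h_i}{\nabla_iL}$. Let $V=(T\nabla_iL)_{i=1}^d$. By \eqref{eq:dual} and Cauchy--Schwarz in $\R^d$,
\begin{equation}\label{eq:V}
\SD_1^2=\gamma^2\sum_i\sup_\theta V_i(\theta)^2,\qquad \SD_2^2=\gamma^2\,\E|V(Ae)|^2 .
\end{equation}
Define $u_i\in\Hk$ by $\ip{u_i}{Y}=\ip{\sigma(x_d)}{\nabla_iY}$ for all $Y\in\Hk$. Since $\nabla(L\circ A)(x)=A^\top(\nabla L)(Ax)$, the vector $A^\top V(Ae)$ has coordinates $\ip{u_i}{L\circ A}$. Keeping only $V_d(e)$ in the first formula of \eqref{eq:V}, and applying Lemma~\ref{lem:schur} to the second, we obtain
\begin{equation}\label{eq:reduced}
\SD_1\ge|\gamma\ip{u_d}{L}|,\qquad \SD_2^2=\frac{\gamma^2\|L\|^2}{N}\sum_i\|u_i\|^2 .
\end{equation}

\emph{The vectors $u_i$.}
Let $w$ be the projection of $\psi(x_d)$ onto $\Hk$. It is zonal, so $w=cL/\|L\|^2$. Almost everywhere we have $\nabla[\psi(x_d)]\cdot\nabla Y=\sigma(x_d)\nabla_dY$. Hence \eqref{eq:green} gives $u_d=\kappa w$.

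Now let $i<d$. Integrate $\sigma(x_d)\partial_iY$ over the unit ball in two ways: in polar coordinates, where it is homogeneous of degree $k+\alpha-1$, and along chords parallel to $e_i$, on which $\sigma(x_d)$ is constant. This gives
\[
\ip{\sigma(x_d)}{\partial_iY}=(d+k+\alpha-1)\ip{x_i\sigma(x_d)}{Y}.
\]
As $\nabla_iY=\partial_iY-kx_iY$, it follows that $\ip{u_i}{Y}=(d+\alpha-1)\ip{x_i\sigma(x_d)}{Y}$. The operator $D_i=x_i\partial_d-x_d\partial_i$ generates the rotations of a coordinate plane, so it preserves $\Hk$ and is antisymmetric on Lipschitz functions. Since $D_i[\psi(x_d)]=x_i\sigma(x_d)$ almost everywhere,
\[
\ip{x_i\sigma(x_d)}{Y}=-\ip{\psi(x_d)}{D_iY}=-\ip{w}{D_iY}=\ip{D_iw}{Y}.
\]
Therefore $u_i=(d+\alpha-1)D_iw$.

Write $w=W(x_d)$ on the sphere. Then $\sum_{i<d}(D_iw)^2=(1-x_d^2)W'(x_d)^2=|\nabla w|^2$, whose integral is $\kappa\|w\|^2$ by \eqref{eq:green}. Altogether,
\[
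\ip{u_d}{L}=\kappa c,\qquad
\sum_i\|u_i\|^2=\big(\kappa^2+\kappa(d+\alpha-1)^2\big)\frac{c^2}{\|L\|^2}.
\]
Substituting into \eqref{eq:reduced} proves \eqref{eq:sd}. If $c=0$, then all $u_i$ vanish, hence so do $V$ and both discrepancies. If $c\ne0$, then $\SD_1$ is a finite positive multiple of $|\gamma|$, so it equals $1$ for some $\gamma>0$.

\emph{When $c$ vanishes.}
Let $I_\beta=\ip{(x_d)_+^\beta}{L}$. Since $L(-x)=(-1)^kL(x)$,
\[
c=\frac{a+(-1)^{k+1}b}{\alpha+1}\,I_{\alpha+1}.
\]
For $\beta\ge3$, apply \eqref{eq:polar} to $(x_d)_+^\beta$ and take the inner product with $L$. We find
\[
\beta(\beta-1)I_{\beta-2}=(\beta-k)(\beta+k+d-2)I_\beta .
\]
For large $\beta$ we have $I_\beta>0$, because the normalized weight $(x_d)_+^\beta$ concentrates at $e$, where $L=1$. Descending through $\beta=\dots,\alpha+5,\alpha+3$ shows that $I_{\alpha+1}=0$ exactly when $k$ is one of these values.
\end{proof}

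\paragraph{The size of $\gamma$.}
Suppose that $|\sigma|\le1$ on $[-1,1]$, as for the ReLU. Then $|V_i|\le\|\nabla_iL\|$, so \eqref{eq:V} and \eqref{eq:green} give $\SD_1^2\le\gamma^2\kappa\|L\|^2$. Let $z\in\Hk$ represent evaluation at $e$. It is zonal, so $\|z\|\|L\|=|\ip{z}{L}|=1$. Lemma~\ref{lem:schur} then gives $\|L\|^2=\E\ip{z}{L\circ A}^2=1/N$. Hence $\SD_1\le|\gamma|\sqrt{\kappa/N}$, as claimed in Section~\ref{sec:sd}.

\end{document}
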